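# A SHORT PROOF OF SUFFICIENT OPTIMALITY CONDITIONS FOR CONSTRAINED DISCRETE MINIMAX PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note concerns the problem

$$(\mathrm{I})\quad \begin{cases} \text{minimize } \varphi(x)=\max\limits_{i\in[0:N]} f_i(x),\\ \text{subject to } F(x)\in K \text{ and } x\in C. \end{cases}$$

Here $X$ and $Y$ are real Banach spaces, $f_0,\dots,f_N:X\to\mathbf R$ and $F:X\to Y$ are given maps, $C\subset X$ is closed and convex, and $K\subset Y$ is a closed convex cone with vertex $0$.

Luu [1] gave first- and second-order conditions under which a regular point of (I) is a strict local minimum, extending finite-dimensional results of Dem'yanov and Malozemov [2]. His proofs quote the fact that the linearizing cone approximates the feasible set at a regular point. This fact, and its use for sufficient conditions, go back to Maurer and Zowe [3]. It is normally derived from an open mapping theorem for convex sets or cones. That theorem has been proved by a category argument followed by successive approximations [4], [5], [6]. For complete cones it has also been proved by renorming $Y$ and checking that the new norm is complete [7], and by Zabreĭko's lemma [8].

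We prove Luu's theorems without any of these intermediate results. Apart from Taylor's formula, the only tool is the classical theorem for linear operators [10, Chapter 2]:

**BANACH'S OPEN MAPPING THEOREM.** *If a bounded linear operator maps one Banach space onto another, then the image of the closed unit ball contains a ball about the origin.*

We apply it to the summation operator on a space $\ell^1(S)$. This space is complete from the outset, so there is no iteration to carry out and no norm to construct. The estimates for maxima in [1] are then replaced by the choice of one index, after which each optimality condition follows from a single Taylor expansion.

The closest earlier argument is [7, Proposition 3.1], which also symmetrizes the image of a bounded set and appeals to the linear theorem. Convex series in open mapping arguments are classical (see Jameson [9]), and the summation operator on $\ell^1(S)$ is a standard device in the theory of Banach disks. The correction of the Taylor remainder in Lemma 2.1 follows [3]. The contribution here is the shorter route; the optimality conditions themselves are Luu's.

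Sections 2 and 3 prove Theorems 2.1 and 3.1 of [1], with no continuity assumption on the highest derivatives. Section 4 treats a surjective linearized equality constraint together with finitely many inequalities. It proves Theorems 4.1 and 4.2 of [1] at once, without Hoffman's lemma or a division into cases.

## 2. FIRST-ORDER SUFFICIENT OPTIMALITY CONDITIONS

Let $M$ be the feasible set of (I). Fix $\bar x\in M$, suppose that $F$ is Fréchet differentiable at $\bar x$, and write $A=F'(\bar x)$. We use the convex cones

$$C(\bar x)=\{\lambda(x-\bar x)\mid x\in C,\ \lambda\ge0\},\qquad K(F(\bar x))=\{k-\lambda F(\bar x)\mid k\in K,\ \lambda\ge 0\},$$

$$L=\{g\in C(\bar x)\mid Ag\in K(F(\bar x))\}.$$

The point $\bar x$ is *regular* if

$$A\,C(\bar x)-K(F(\bar x))=Y. \tag{2.1}$$

It is a *strict local minimum* if $\varphi(x)>\varphi(\bar x)$ for all $x\in M\setminus\{\bar x\}$ near $\bar x$. When the $f_i$ are differentiable at $\bar x$, we put

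$$R(\bar x)=\{i\mid f_i(\bar x)=\varphi(\bar x)\},\qquad \psi(d)=\max_{i\in R(\bar x)}\langle f_i'(\bar x),d\rangle .$$

In Sections 2 and 3, $d$ stands for $x-\bar x$, and $o(\cdot)$ refers to $x\to\bar x$ in $M$. There are finitely many indices $i$, so all remainders are uniform in $i$.

**LEMMA 2.1.** *If $\bar x$ is regular, one can assign to each $x\in M$ a vector $g\in L$ so that $\|g-d\|=o(\|d\|)$.*

*Proof.* The set

$$W=\{(u,y)\in X\times Y\mid \|u\|\le1,\ \|y\|\le 1,\ \bar x+u\in C,\ F(\bar x)+Au-y\in K\}$$

is closed, bounded and convex, and contains $0$. Let $D$ be its projection on $Y$, and let $S=D\cap(-D)$. We first show that $D$ contains a ball about $0$.

By (2.1), any $y\in Y$ equals $Au-v$ with $u\in C(\bar x)$ and $v\in K(F(\bar x))$. For all small $t>0$ we have $\bar x+tu\in C$ and $F(\bar x)+tv\in K$, and so $(tu,ty)\in W$. The same applies to $-y$, hence $ty\in S$ for small $t>0$. Therefore the bounded linear operator

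$$\ell^1(S)\to Y,\qquad (a_s)_{s\in S}\mapsto\sum_{s\in S}a_s\,s,$$

is onto. By Banach's theorem there is $\rho>0$ such that every $y$ with $\|y\|\le\rho$ is a countable sum

$$y=\sum_n a_ns_n,\qquad s_n\in S,\quad \sum_n|a_n|\le1 .$$

Since $S=-S$, we may take all $a_n\ge0$. Choose $u_n$ with $(u_n,s_n)\in W$. The series $\sum a_n(u_n,s_n)$ converges absolutely and its partial sums lie in $W$, so its sum lies in $W$. Thus $y\in D$.

Now let $x\in M$ and $r=F(x)-F(\bar x)-Ad$. Write $r=ty$ with $t=\|r\|/\rho$ and $\|y\|\le\rho$. Choose $u$ with $(u,y)\in W$, and put $g=d+tu$. Then $\|g-d\|\le t=o(\|d\|)$. Both $d$ and $u$ lie in $C-\bar x$, so $g\in C(\bar x)$. Finally,

$$Ag=[F(x)-F(\bar x)]+t\,[Au-y]\in K(F(\bar x)),$$

because both brackets lie in $K-F(\bar x)$. Hence $g\in L$. ∎

**THEOREM 2.1** ([1, Theorem 2.1]). *Let $f_0,\dots,f_N,F$ be Fréchet differentiable at the regular point $\bar x$, and let $\beta>0$ satisfy*

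$$\psi(g)\ge\beta\|g\|\quad\text{for all } g\in L. \tag{2.2}$$

*Then $\varphi(x)\ge\varphi(\bar x)+\beta\|d\|+o(\|d\|)$ for $x\in M$. In particular, $\bar x$ is a strict local minimum of (I).*

*Proof.* Given $x\in M$, take $g$ from Lemma 2.1 and choose $i\in R(\bar x)$ with $\langle f_i'(\bar x),g\rangle\ge\beta\|g\|$. Then

$$\varphi(x)-\varphi(\bar x)\ \ge\ f_i(x)-f_i(\bar x)\ =\ \langle f_i'(\bar x),g\rangle+o(\|d\|)\ \ge\ \beta\|d\|+o(\|d\|).\qquad ∎$$

Corollaries 2.1 and 2.2 of [1] are the special cases $N=0$, and $X=\mathbf R^n$ with $Y=\{0\}$.

*Remark.* The appeal to Banach's theorem is not excessive, since Theorem 2.1 as stated above implies it. Let $A:X\to Y$ be a bounded linear bijection, and suppose that $A^{-1}$ is unbounded. Choose nonzero $x_n\to0$ with $\|Ax_n\|/\|x_n\|\to0$. Define $F(x_n)=0$ for all $n$, and $F(x)=Ax$ elsewhere, so that $F'(0)=A$. Take $C=X$, $K=\{0\}$, $N=0$ and $f_0=0$. Then $\bar x=0$ is regular, and (2.2) holds because $L=\{0\}$. Yet the $x_n$ are feasible, contradicting Theorem 2.1. So $A^{-1}$ is bounded, and Banach's theorem follows by factoring out the kernel.

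## 3. SECOND-ORDER SUFFICIENT OPTIMALITY CONDITIONS

Let $K^*=\{\Lambda\in Y^*\mid\langle\Lambda,k\rangle\ge0\text{ for all }k\in K\}$ and

$$R_2(\bar x,d)=\{i\in R(\bar x)\mid\langle f_i'(\bar x),d\rangle=\psi(d)\}.$$

**THEOREM 3.1** ([1, Theorem 3.1]). *Let $f_0,\dots,f_N,F$ be twice Fréchet differentiable at the regular point $\bar x$. Suppose that $\Lambda\in K^*$ and $\sigma>0$ satisfy:*

*a) $\langle\Lambda,F(\bar x)\rangle=0$, and for all $x\in M$,*

$$\psi(x-\bar x)-\langle\Lambda,A(x-\bar x)\rangle\ge0; \tag{3.1}$$

*b) for all $x\in M$ and $g\in L$,*

$$\max_{i\in R_2(\bar x,\,x-\bar x)}f_i''(\bar x)(g,g)-\langle\Lambda,F''(\bar x)(g,g)\rangle\ge\sigma\|g\|^2. \tag{3.2}$$

*Then $\varphi(x)\ge\varphi(\bar x)+\frac\sigma2\|d\|^2+o(\|d\|^2)$ for $x\in M$. In particular, $\bar x$ is a strict local minimum of (I).*

*Proof.* Put $\mathcal L_i=f_i-\langle\Lambda,F(\cdot)\rangle$. Given $x\in M$, take $g$ from Lemma 2.1, and choose $i\in R_2(\bar x,d)$ attaining the maximum in (3.2). For this index,

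$$\mathcal L_i(x)\le\varphi(x),\qquad \mathcal L_i(\bar x)=\varphi(\bar x),\qquad\langle\mathcal L_i'(\bar x),d\rangle\ge0,\qquad\mathcal L_i''(\bar x)(g,g)\ge\sigma\|g\|^2 .$$

The first relation holds because $\Lambda\in K^*$, the next two by a), and the last by b). Since $\|g-d\|=o(\|d\|)$, replacing $d$ by $g$ changes a bounded quadratic form by $o(\|d\|^2)$. Taylor's formula therefore gives

$$\begin{aligned}\varphi(x)-\varphi(\bar x)\ \ge\ \mathcal L_i(x)-\mathcal L_i(\bar x)\ &=\ \langle\mathcal L_i'(\bar x),d\rangle+\tfrac12\mathcal L_i''(\bar x)(g,g)+o(\|d\|^2)\\ &\ge\ \tfrac\sigma2\|d\|^2+o(\|d\|^2).\qquad ∎\end{aligned}$$

The case $N=0$ gives Corollary 3.1 of [1]. The next statement contains Corollary 3.2 of [1], where $X=\mathbf R^n$.

**COROLLARY 3.1.** *Let $f_0,\dots,f_N$ be twice Fréchet differentiable at $\bar x\in C$. Suppose that for some $\sigma>0$ and all $g\in C(\bar x)$,*

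$$\psi(g)\ge0,\qquad\max_{i\in R_2(\bar x,g)}f_i''(\bar x)(g,g)\ge\sigma\|g\|^2 .$$

*Then $\bar x$ is a strict local minimum of $\varphi$ on $C$.*

*Proof.* The preceding proof uses (3.2) for just one $g$ for each $x$. With $Y=\{0\}$ we have $L=C(\bar x)$, so that $g$ can be taken to be $d$ itself. ∎

## 4. CASE $C=X$ AND $K=\{0\}\times\mathbf R^m_-$

Let $Y_1$ be a Banach space, $F:X\to Y_1$, and $h_1,\dots,h_m:X\to\mathbf R$. We turn to the problem

$$(\mathrm{II})\quad\begin{cases}\text{minimize }\varphi(x),\\ \text{subject to } F(x)=0\text{ and } h_j(x)\le0\quad(j=1,\dots,m).\end{cases}$$

Let $M_1$ be its feasible set, $\bar x\in M_1$ and $I=\{j\mid h_j(\bar x)=0\}$. Suppose that $F$, the $f_i$, and the $h_j$ with $j\in I$ are Fréchet differentiable at $\bar x$. Write $A=F'(\bar x)$, and define $H:X\to\mathbf R^I$ by $(Hg)_j=\langle h_j'(\bar x),g\rangle$. For $J\subset I$ put

$$L_J=\{g\in X\mid Ag=0,\ Hg\le0,\ (Hg)_j=0\text{ for }j\in J\}.$$

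**THEOREM 4.1.** *Let $AX=Y_1$ and $J\subset I$. Suppose that:*

*a) either $J$ is empty, or there are $y^*\in Y_1^*$ and $\lambda_j\ge0$ $(j\in I)$, with $\lambda_j>0$ for $j\in J$, such that*

$$\psi(x-\bar x)+\langle y^*,A(x-\bar x)\rangle+\sum_{j\in I}\lambda_j\langle h_j'(\bar x),x-\bar x\rangle\ge0\quad\text{for all }x\in M_1; \tag{4.1}$$

*b) there is $\beta>0$ such that $\psi(g)\ge\beta\|g\|$ for all $g\in L_J$.*

*Then $\bar x$ is a strict local minimum of (II).*

*Remark.* The choice $J=\emptyset$ gives Theorem 4.1 of [1]. The choice $J=I\setminus I_1$, with $I_1$ as in [1], gives Theorem 4.2 there. The corollaries of both are the case $N=0$.

*Proof.* Otherwise there are $x_n\in M_1\setminus\{\bar x\}$ with $x_n\to\bar x$ and $\varphi(x_n)\le\varphi(\bar x)$. Put $d_n=(x_n-\bar x)/\|x_n-\bar x\|$, and pass to a subsequence along which $Hd_n$ converges to some $a\in\mathbf R^I$. Differentiability gives

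$$\limsup\psi(d_n)\le0,\qquad Ad_n\to0,\qquad a\le0. \tag{4.2}$$

If $J\ne\emptyset$, divide (4.1) at $x_n$ by $\|x_n-\bar x\|$ and use (4.2). This yields $\sum\lambda_ja_j\ge0$, so $a_j=0$ for $j\in J$. Thus every $g\in\ker A$ with $Hg=a$ belongs to $L_J$.

Since $A$ is onto and $Ad_n\to0$, Banach's theorem provides $e_n\in\ker A$ with $e_n-d_n\to0$. Then $He_n\to a$, so $a$ lies in the finite-dimensional space $V=H(\ker A)$. Choose a linear, hence continuous, map $G:V\to\ker A$ with $HG=\mathrm{id}_V$, and put

$$g_n=e_n+G(a-He_n).$$

Then $g_n\in\ker A$ and $Hg_n=a$, so $g_n\in L_J$; moreover $g_n-d_n\to0$. As $\psi$ is Lipschitz, b) gives

$$\psi(d_n)\ge\beta\|g_n\|+o(1)=\beta+o(1),$$

which contradicts (4.2). ∎
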